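# Excluding Extremes and Seating Minorities: The Worst-Case Frontier of Race-Neutral Jury Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peremptory challenges exclude extreme jurors at a cost in minority representation. We find the smallest such cost over all race-neutral selection procedures, sequential or not, that question at most $n$ people. Conviction requires unanimity, and the minority and the extreme jurors occupy the pro-acquittal end of the population. A procedure is judged by its worst-case probabilities of seating at least one member of each. The frontier is a binomial Neyman–Pearson curve, attained by the Struck procedure with a possibly random division of the challenges. Strike and Replace has worse guarantees than random selection on both counts. If only the *expected* number of people questioned is limited and the population density is bounded, a Struck procedure with appeals makes both errors arbitrarily small. Its expected size stays bounded as the errors vanish.

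## 1 Introduction

American courts allow each party to a jury trial to remove some potential jurors without giving a reason. These peremptory challenges are supposed to keep the most partial candidates off the jury. They also remove members of minorities that are thought to favor one side. Courts have tried to manage this conflict through procedure. Under Struck (*STR*), the parties question the whole panel and then challenge. Under Strike and Replace (*REP*), they decide on each candidate before meeting the next.

Moro and Van der Linden (2021), henceforth MV, proved that *STR* is better at excluding sufficiently extreme jurors, while *REP* is better at seating a sufficiently small and polarized minority. Their comparison leaves open whether a third procedure could do better on both counts. There is reason to think that one might. The parties know where each candidate stands in the population, and a court could try to extract this knowledge through proposals, bargaining or replacement rules.

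This paper determines what any such procedure can guarantee. In Section 2 we keep MV's parties and unanimous jury, but let the court choose an arbitrary finite game. The court observes neither the jurors' leanings nor their group. The minority is the fraction $r$ of the population least likely to convict, and the extreme jurors are the lowest fraction $\varepsilon<r$. As in MV's simulations, we ask how often the jury contains at least one juror of each kind. Since one rule must serve many trials, we take the worst case over populations.

After an example in Section 3, Section 4 gives the main result. For every procedure that questions at most $n$ people, some Struck procedure with $n$ candidates has guarantees at least as good on both counts, provided one challenge may be assigned by lot. This yields the exact frontier between the two objectives. Section 5 computes the guarantees of *REP*, which lie strictly inside the frontier.

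Section 6 replaces the worst case by a single smooth population known to the court. As panels grow with the jury size fixed, no procedure that concentrates the jury at a given quantile makes the conviction probability less variable than *STR* does, to first order and in all equilibria.

Section 7 shows how to escape the frontier by removing the cap on the panel. Given any bound on the population density, a Struck procedure with appeals meets both objectives with probability arbitrarily close to one. The expected number of people questioned is bounded independently of that probability and of the density bound.

Section 8 treats several jurors and expected numbers of seats, for procedures that question the whole panel first. It also considers overlapping groups.

### Related Literature

Roth, Kadane and DeGroot (1977) and Brams and Davis (1978) solved the sequential challenge game. Flanagan (2015) and MV studied the juries that existing procedures produce. Flanagan (2025) proposed letting the parties veto entire randomly drawn juries.

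Two recent design papers are closest to this one. Cohen, Klement, Neeman and Solan (2026) obtain the most representative sample from a finite population that both parties observe in full. Their cut-and-choose mechanism extends the shortlisting of de Clippel, Eliaz and Knight (2014). Takatsuji (2026) characterizes the sequences of strikes and affirmative choices that guarantee proportionality to a given panel. Both papers measure a jury against the set from which it is chosen. Here the panel is a sample, the objectives refer to the population behind it, and the court controls when candidates are revealed.

Several of our tools are borrowed. Playing one agent's strategy for one state against the other's strategy for a different state is standard in two-agent implementation (Moore and Repullo, 1990; Dutta and Sen, 1991). We use it to turn a procedure into a statistical test. Proposition 1 is thus a strategic counterpart of the optimality of the sign test (see Lehmann and Romano, 2005). Sections 6 and 7 combine an envelope argument for saddle points, as in Milgrom and Segal (2002), with the sequential Cramér–Rao argument of Wolfowitz (1947). The use of Ramsey's theorem in Section 8 follows Moran, Snir and Manber (1985).

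## 2 Model

A **plaintiff** $P$ and a **defendant** $D$ take part in selecting $j$ jurors. Candidate $i$ votes to convict with probability $c_i$. The $c_i$ are independent draws from a continuous distribution function $F$ on $[0,1]$, the **population**, which both parties know. A jury $J$ convicts with probability
$$\Pi=\prod_{i\in J}c_i .$$
The plaintiff maximizes $\mathbb E\Pi$ and the defendant minimizes it.

The **quantile** of candidate $i$ is $U_i=F(c_i)$. Given $0<\varepsilon<r<1$, she is **extreme** if $U_i\le\varepsilon$ and belongs to the **minority** if $U_i\le r$. The two groups therefore do not overlap, as in MV's limit result, and a party that observes $c_i$ also knows her group.

A **procedure** $M$ is a finite extensive game form with perfect recall, played by $P$, $D$ and chance.

- Each node $h$ carries a number $N(h)$ of candidates questioned so far. It weakly increases along each path and is constant on information sets.
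- A party moving at $h$ observes $c_1,\dots,c_{N(h)}$.
- Each terminal node specifies a jury of $j$ questioned candidates.

We write $N$ for the number questioned when play ends. The **panel size** is the largest possible value of $N$. Procedures are race-neutral in that the game form does not depend on the candidates' types. The parties' actions may depend on them freely. The definition allows batches, backstrikes, affirmative choices, simultaneous moves and messages.

An **equilibrium** is a Nash equilibrium in measurable behavior strategies. Equilibria exist and share a conviction probability $v(F)$, by Lemma 1 in the Appendix.

Consider the probability that at least $x$ seated jurors have quantile at most $u$. Let $\alpha_M(x;u)$ be its supremum and $\beta_M(x;u)$ its infimum over all populations and equilibria. We omit $x$ when $x=1$. The court wants the **exclusion guarantee** $\alpha_M(\varepsilon)$ to be small and the **representation guarantee** $\beta_M(r)$ to be large.

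Under *STR*, all $n=j+d+p$ candidates are questioned, after which $P$ removes $p$ and then $D$ removes $d$. In every equilibrium the jury almost surely consists of ranks $p+1,\dots,p+j$, counted from the lowest $c_i$. Writing $Bi$ for a binomial variable and
$$b_k(u)=\mathbb P[Bi(n,u)\ge k],$$
we have
$$\alpha_{STR}(x;u)=\beta_{STR}(x;u)=b_{p+x}(u). \tag{1}$$
A **Struck lottery** publicly draws $p\in\{0,\dots,n-j\}$ and runs *STR* with $d=n-j-p$.

Under *REP*, candidates are questioned one at a time. First $P$ and then $D$ may spend a challenge on the current candidate, who is seated if neither does. The **Random** procedure (*RAN*) seats the first $j$ candidates.

## 3 Improving on both objectives: An illustrative example

Take MV's example with one seat and three candidates. A minority of 10% is uniform on $[0,0.5]$, the majority is uniform on $[0.5,1]$, and $\varepsilon=0.05$. With $d=p=1$, backward induction gives first-round thresholds of $0.619$ and $0.781$ under *REP*. The resulting probabilities follow. We have recomputed them, and some differ from those MV report.

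| Procedure | Extreme juror seated | Minority juror seated |
|---|---|---|
| *REP*, $p=d=1$ | 0.0333 | 0.0665 |
| *STR*, $p=d=1$ | 0.0073 | 0.0280 |
| *STR*, $p=0$, $d=2$ | 0.1426 | 0.2710 |
| Struck lottery, $p=0$ with probability $1/6$, otherwise $p=1$ | 0.0298 | 0.0685 |

The first two rows display MV's trade-off. In the last row, the judge uses *STR* but rolls a die, and on a six transfers the plaintiff's challenge to the defendant. This seats fewer extreme jurors and more minority jurors than *REP*.

The example concerns one population and one rival procedure. In terms of guarantees, the same adjustment works against every rival.

## 4 The frontier

For $0<u<u'<1$, let $B_{u,u'}:[0,1]\to[0,1]$ be the piecewise linear function through the points $(b_k(u),b_k(u'))$, $k=0,\dots,n+1$. It is concave and strictly increasing, because the binomial likelihood ratio is positive and monotone.

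**Proposition 1.** *Let $M$ be any procedure with panel size at most $n$, and let $s\in(0,1)$. There is a Struck lottery $S$ with panel size $n$, mixing at most two adjacent values of $p$, such that*
$$\alpha_S(\varepsilon)\le\alpha_M(\varepsilon)\ \text{ for all }\varepsilon\le s,\qquad \beta_S(r)\ge\beta_M(r)\ \text{ for all }r\ge s .$$
*Consequently, for $\varepsilon<r$ and $\alpha,\beta\in[0,1]$, some procedure with panel size at most $n$ satisfies $\alpha_M(\varepsilon)\le\alpha$ and $\beta_M(r)\ge\beta$ if and only if*
$$\alpha\ge b_{n-j+1}(\varepsilon)\qquad\text{and}\qquad \beta\le\min\{B_{\varepsilon,r}(\alpha),\,b_1(r)\}.$$

Proofs are collected in the Appendix. The court does not need to settle on particular values of $\varepsilon$ and $r$. One lottery does at least as well as $M$ at excluding every fringe smaller than $s$ and at seating every minority larger than $s$.

For intuition, consider two polarized populations, in which a fraction $\varepsilon$ or a fraction $r$ is almost sure to acquit and everyone else is almost sure to convict. A good exclusion guarantee means that, in the first, $P$ has a strategy that keeps acquitters off the jury whatever $D$ does. A good representation guarantee means that, in the second, $D$ has a strategy that seats an acquitter whatever $P$ does.

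Now play these two strategies against each other. The result is a rule that sees only $n$ candidates and tells the two populations apart. The best such rule counts the acquitters and compares the count with a cutoff. This is what *STR* does, with cutoff $p$.

The argument uses only the value of the game, so the bound would remain if the court could choose the equilibrium. It also extends beyond unanimity. If $x$ votes are needed to block a conviction, the first statement holds for $\alpha(x;\cdot)$ and $\beta(x;\cdot)$.

**Table 1.** Guarantees for $j=12$, $\varepsilon=0.05$ and $r=0.25$.

| Procedure | $\alpha(\varepsilon)$ | $\beta(r)$ |
|---|---|---|
| *STR*, $p=6$, $d=6$ | 0.0001 | 0.393 |
| *STR*, $p=4$, $d=8$ | 0.006 | 0.753 |
| *STR*, $p=3$, $d=9$ | 0.030 | 0.885 |
| *STR*, $p=2$, $d=10$ | 0.116 | 0.960 |
| *RAN* | 0.460 | 0.968 |
| *REP*, $p=6$, $d=6$ (Proposition 2) | 0.603 | 0.139 |

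The frontier measures the cost of race neutrality. With the parameters of Table 1 and $n=24$, the smallest attainable total error $\alpha+1-\beta$ is about $0.145$.

A court that observed group membership could instead reserve one seat for a minority candidate of the plaintiff's choice. It could fill the other seats from the majority, letting the plaintiff choose further minority candidates if the majority ran short. Both objectives would then be met unless no candidate has a quantile in $(\varepsilon,r]$ or more than $n-j$ candidates are extreme. The total error would be at most $(1-r+\varepsilon)^n+b_{n-j+1}(\varepsilon)<0.005$.

## 5 The guarantees of Strike and Replace

Outcomes under *REP* depend on the population in a complicated way, but their range has a simple form.

**Proposition 2.** *For all $d,p\ge1$, $x\in\{1,\dots,j\}$ and $\varepsilon,r\in(0,1)$,*
$$\alpha_{REP}(x;\varepsilon)=\mathbb P[Bi(j+d,\varepsilon)\ge x],\qquad \beta_{REP}(x;r)=\mathbb P[Bi(j+p,r)\ge p+x].$$
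*Both guarantees are strictly worse than those of STR with the same challenges, and strictly worse than those of RAN.*

In the worst case, *REP* excludes extremes as if the plaintiff had no challenges, and seats minorities as if the defendant had none. A party that fears a rare and very hostile type may save all its challenges for candidates who never appear. Its opponent then selects the jury unopposed.

This is consistent with MV's finding that *REP* favors a vanishing minority. They let $r$ tend to zero while the group distributions converge. We fix $r$ and vary the population.

## 6 A known population

Proposition 1 rests on highly polarized populations. One might hope that a court facing a known, smooth population could do much better than *STR*, especially if it could stop questioning early.

As the number of challenges grows, *STR* concentrates the jury near one quantile, which is the median when $d=p$. What remains of the luck of the draw can be measured by the variance of $\Pi$ across juries.

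**Proposition 3.** *Fix $j$, $u\in(0,1)$, and a population whose density $f$ is positive and continuously differentiable on $(0,1)$. Put $c^*=F^{-1}(u)$. Let $M_m$ be procedures, possibly tailored to $F$, such that:*

*(i) $\mathbb EN\le m$ in every equilibrium of $M_m$;*

*(ii) $\max_{i\in J}|c_i-c^*|\to0$ in probability as $m\to\infty$, uniformly over equilibria.*

*Then*
$$\liminf_{m\to\infty}\ m\sup_{\text{equilibria}}\operatorname{Var}\Pi\ \ge\ \frac{j^2(c^*)^{2j-2}\,u(1-u)}{f(c^*)^2}.$$
*STR with panel size $m$ and $p/m\to u$ attains this bound.*

The proof views a small shift of the population in two ways. As a change in payoffs, it moves the value of the game through the jurors who are seated. As a change in the odds of drawing each type, it moves the value only through the covariance between $\Pi$ and the panel's composition. The two effects must agree, so $\Pi$ must vary with the panel.

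## 7 Letting the size of the panel vary

No procedure with a fixed cap $n$ can make both errors vanish, since with probability $(1-r+\varepsilon)^n$ no candidate has a quantile in $(\varepsilon,r]$. A court may, however, care mainly about the average length of questioning. We now limit only $\mathbb EN$.

Measure quantiles on the scale
$$\theta(u)=\arcsin\sqrt u,\qquad \Delta(a,b)=\theta(b)-\theta(a).$$
**Struck with Appeals** fills one seat at a time through a sequence of hearings. Each hearing has a target interval on this scale.

1. A fresh panel is questioned, and the parties strike all but one candidate. The challenges are divided so as to aim at the center of the target. Narrower targets use larger panels.
2. The plaintiff may appeal, which starts a hearing aimed at the *lowest* tenth of the target. Otherwise the defendant may appeal, which starts a hearing aimed at the *highest* tenth.
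3. If nobody appeals, the remaining candidate is seated. After $K$ appeals, the next hearing is final.

**Proposition 4.** *Fix $L\ge1$, $\eta>0$ and $0<a_i<b_i<1$ for $i=1,\dots,j$. There is a Struck with Appeals procedure such that, in every population with density at most $L$ and in every equilibrium:*

*(a) with probability at least $1-\eta$, the juror in seat $i$ has a quantile in $[a_i,b_i]$ for every $i$;*

*(b) $\mathbb EN\le 60\sum_{i=1}^j\Delta(a_i,b_i)^{-2}$.*

The bound in (b) depends on neither $\eta$ nor $L$. A nominee below the target is worse for the plaintiff than a juror from its lowest tenth, so the plaintiff appeals. The defendant likewise appeals against a nominee above the target. Thus every mistake before the final hearing is corrected. Neither party appeals against a nominee in the middle eight-tenths, so the large hearings are rarely held.

Suppose $\varepsilon\le1/4$. Aim one seat at $[\varepsilon,r]$ and the others at $[\varepsilon,1-\varepsilon]$, for which $\Delta\ge\pi/6$. With probability at least $1-\eta$ the jury has a minority member and no extreme juror, and
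$$\mathbb EN\le 60\,\Delta(\varepsilon,r)^{-2}+220(j-1). \tag{2}$$

**Proposition 5.** *Let $L>2$ and $\alpha+j/L<\beta-j/L$, with $\alpha,\beta\in[0,1]$. Suppose that, in every population with density at most $L$ and every equilibrium, a procedure seats an extreme juror with probability at most $\alpha$, seats a minority juror with probability at least $\beta$, and has $\mathbb EN\le m$. Then*
$$m\ \ge\ \frac{\Delta(\alpha+j/L,\ \beta-j/L)^2}{\Delta(\varepsilon,r)^2}.$$

As the errors vanish and $L$ grows, this bound tends to $(\pi^2/4)\,\Delta(\varepsilon,r)^{-2}$. Since also $N\ge j$, (2) is optimal in that limit up to an absolute constant. Our constants are too large for courtroom use. The point of (2) is that near certainty on both objectives has a bounded average cost.

## 8 Extensions

### 8.1 Several jurors and numbers of seats

For procedures that reveal the panel at once, *STR* is optimal under other criteria as well. This class includes the procedures of Flanagan (2025) and Takatsuji (2026), and cut-and-choose mechanisms applied to a panel.

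**Proposition 6.** *Suppose $M$ questions all $n$ candidates before either party moves. Fix $\varepsilon<r$ and $x\in\{1,\dots,j\}$. Some Struck lottery $S$ with panel size $n$ satisfies*
$$\alpha_S(x;\varepsilon)\le\alpha_M(x;\varepsilon)\qquad\text{and}\qquad\beta_S(x;r)\ge\beta_M(x;r).$$
*The same holds, possibly with another lottery, when the guarantees concern the expected numbers of extreme and minority jurors.*

This also covers groups that favor conviction. Seating at least $x$ jurors from the top fraction $u$ is the complement of seating at least $j-x+1$ from the bottom fraction $1-u$.

### 8.2 Overlapping groups

Requiring a guarantee to cover overlapping groups too can only weaken it, so the upper bound in Proposition 1 remains valid. Under a monotonicity condition, *STR* retains part of its guarantee.

**Proposition 7.** *Suppose a candidate with quantile $u$ belongs to the minority with probability $\rho(u)$, independently across candidates, where $\rho$ is nonincreasing and $\int_0^1\rho=r$. Then STR seats no minority juror with probability at most $(1-b_{p+1}(r))^{j/(j+d)}$.*

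## 9 Conclusion

Consider a court that caps the panel and wants worst-case guarantees on the presence of extreme and minority jurors at the pro-acquittal end. It gains nothing by departing from the Struck procedure, and its only remaining choice is how to divide the challenges. Better guarantees require more candidates, attention to group membership, or some knowledge of the population.

Three questions remain open. We have not found the exact frontier for overlapping groups. We do not know whether Proposition 6 extends to all sequential procedures under unanimity. The best constant in Proposition 4 is also unknown.

## A Appendix

### A.1 Preliminary technical results

#### Existence and perturbation of equilibria

Fix a procedure with panel size $n$ and a population $F$. Represent a strategy by its realization plan (von Stengel, 1996). For each sequence of a party's own actions, the plan records the product of their probabilities as a function of the types observed by then.

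Plans are characterized by nonnegativity, linear equations and measurability restrictions. They form a closed, bounded, convex subset of a finite product of copies of $L^2(F^n)$. This set is weakly compact, and also weakly sequentially compact.

The expectation of a bounded function of the terminal node and the types is a finite sum of integrals, each involving one coordinate of each plan. It is therefore linear and weakly continuous in each plan separately.

**Lemma 1.** *(a) For any such payoff, the zero-sum game has a value and optimal strategies. Its equilibria are the pairs of optimal strategies.*

*(b) Let $G_t$ and $H$ be expectations of this kind, with $G_t=G_0+tH+o(t)$ uniformly over strategies. Let $v_t$ be the value of $G_t$. As $t\downarrow0$, every limit point of $(v_t-v_0)/t$ lies between the infimum and the supremum of $H$ over the equilibria of $G_0$.*

*Proof.* Part (a) follows from Sion's (1958) minimax theorem, which applies to separately continuous bilinear payoffs on compact convex sets.

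For (b), let $\sigma_t$ be optimal for $P$ in $G_t$, and let $\tau$ be optimal for $D$ in $G_0$. Then
$$v_t-v_0\le G_t(\sigma_t,\tau)-G_0(\sigma_t,\tau)=tH(\sigma_t,\tau)+o(t).$$
Any sequence $t\downarrow0$ has a subsequence along which $\sigma_t$ converges weakly, say to $\sigma$. For every $\tau'$ we have $G_0(\sigma_t,\tau')\ge v_t-O(t)\ge v_0-O(t)$, so $\sigma$ is optimal in $G_0$. Moreover $H(\sigma_t,\tau)\to H(\sigma,\tau)$. This gives the upper bound. Exchanging the parties gives the lower bound. ∎

**Lemma 2.** *If moves are sequential and public, then in every equilibrium, almost surely, each move made is optimal according to backward induction.*

*Proof.* At almost every history that is reached, the equilibrium continuation payoff equals the backward-induction value. Otherwise the party receiving less than its value on a set of positive probability would gain by switching to backward-induction play there. The value at a reached decision node is thus the average of the values of the moves chosen. Since it is also the best of these values for the mover, all chosen moves are optimal. ∎

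#### An information inequality

**Lemma 3.** *Suppose populations $F_t$ satisfy $dF_t/dF=1+t\,\xi+o(t)$ uniformly, with $\xi$ bounded. Then*
$$\limsup_{t\downarrow0}\frac{|v(F_t)-v(F)|}{t}\le\sup_{\text{equilibria at }F}\Big(\operatorname{Var}\Pi\cdot\mathbb EN\cdot\int\xi^2\,dF\Big)^{1/2}.$$

*Proof.* Normalization gives $\int\xi\,dF=0$. Expanding the likelihood ratio of the panel shows that Lemma 1(b) applies with $H=\mathbb E[\Pi\sum_{i\le n}\xi(c_i)]$.

The variable $\Pi\,\mathbf 1\{N<i\}$ is independent of $c_i$. Hence $H=\mathbb E[\Pi Z]$, where $Z=\sum_i\xi(c_i)\mathbf 1\{N\ge i\}$. Also, $c_i$ is independent of $(c_1,\dots,c_{i-1},\mathbf 1\{N\ge i\})$. The summands of $Z$ are therefore centered and orthogonal, and $\mathbb EZ^2=\mathbb EN\int\xi^2dF$. Apply the Cauchy–Schwarz inequality to $H=\operatorname{Cov}(\Pi,Z)$. ∎

#### Tails of an order statistic

**Lemma 4.** *Let $w\in(0,1)$, and let $U$ be the $\lceil mw\rceil$-th smallest of $m$ independent uniform variables. For $y>0$,*
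$$\mathbb P\big(|\theta(U)-\theta(w)|\ge y\big)\le2e^{-my^2}.$$

*Proof.* For $u<w$, $\mathbb P(U\le u)=\mathbb P[Bi(m,u)\ge mw]$. For $u>w$, $\mathbb P(U\ge u)\le\mathbb P[Bi(m,u)\le mw]$. By Chernoff's bound each is at most $e^{-m\,\mathrm{KL}(w,u)}$, where KL is the relative entropy of Bernoulli distributions. Jensen's inequality gives
$$\mathrm{KL}(w,u)\ge-2\log\Big(\sqrt{wu}+\sqrt{(1-w)(1-u)}\Big)=-2\log\cos\big(\theta(w)-\theta(u)\big).$$
Finally, $-2\log\cos z\ge z^2$ for $|z|<\pi/2$. ∎

### A.2 Proof of Proposition 1

For $u\in(0,1)$ and $\lambda\in(0,1/2)$, define the population
$$F_{u,\lambda}=u\,U[0,\lambda]+(1-u)\,U[1-\lambda,1],$$
and put $g_\lambda(u)=1-v(F_{u,\lambda})$. Call a candidate *low* if $c_i\le\lambda$. Almost surely, the low candidates are those with quantile at most $u$.

**Step 1: Relating the value to the guarantees.** Let $X$ indicate that a low candidate is seated. If $X=1$ then $\Pi\le\lambda$, and if $X=0$ then $\Pi\ge1-j\lambda$. Thus $|1-\Pi-X|\le j\lambda$, and in every equilibrium
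$$|g_\lambda(u)-\mathbb P(X=1)|\le j\lambda. \tag{A.1}$$
Hence
$$\beta_M(u)-j\lambda\le g_\lambda(u)\le\alpha_M(u)+j\lambda. \tag{A.2}$$
A low candidate can be seated only if one of the first $n$ candidates is low. One must be seated if at least $n-j+1$ of them are low. Therefore
$$b_{n-j+1}(u)-j\lambda\le g_\lambda(u)\le b_1(u)+j\lambda. \tag{A.3}$$

**Step 2: Turning the procedure into a test.** Fix $u<u'$. Let $\sigma$ be optimal for $P$ at $F_{u,\lambda}$, and let $\tau$ be optimal for $D$ at $F_{u',\lambda}$. Let $\phi(c_1,\dots,c_n)\in[0,1]$ be the conditional expectation of $1-\Pi$, given the types, when $\sigma$ is played against $\tau$. With these strategies fixed, the function $\phi$ does not depend on the population.

Each optimal strategy secures the value against every opponent, so
$$\mathbb E_u\phi\le g_\lambda(u),\qquad \mathbb E_{u'}\phi\ge g_\lambda(u').$$

On a panel with $k$ low candidates, the likelihood ratio between the two populations is
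$$\Big(\frac{u'}u\Big)^k\Big(\frac{1-u'}{1-u}\Big)^{n-k},$$
which increases with $k$. By the Neyman–Pearson lemma, among functions with values in $[0,1]$ and a given mean under $u$, the mean under $u'$ is maximized by a randomized cutoff in $k$. That is, $\mathbb E_{u'}\phi\le B_{u,u'}(\mathbb E_u\phi)$. We conclude that
$$g_\lambda(u')\le B_{u,u'}\big(g_\lambda(u)\big). \tag{A.4}$$

**Step 3: Choosing the lottery.** Let $\lambda\to0$ along a sequence on which $g_\lambda(s)$ converges, say to $\gamma$. By (A.3), $b_{n-j+1}(s)\le\gamma\le b_1(s)$. By (1), some Struck lottery $S$ on at most two adjacent values of $p$ has $b_S(s)=\gamma$, where $b_S:=\alpha_S=\beta_S$. Because the values are adjacent,
$$b_S(u')=B_{u,u'}(b_S(u))\qquad\text{for all }u<u'.$$

For $r>s$, (A.2) and (A.4) give, in the limit,
$$\beta_M(r)\le B_{s,r}(\gamma)=b_S(r).$$
For $\varepsilon<s$ they give
$$B_{\varepsilon,s}(b_S(\varepsilon))=\gamma\le B_{\varepsilon,s}(\alpha_M(\varepsilon)),$$
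so $b_S(\varepsilon)\le\alpha_M(\varepsilon)$ by strict monotonicity. At $s$ itself, (A.2) gives $\beta_M(s)\le\gamma\le\alpha_M(s)$. This proves the first statement.

**Step 4: The frontier.** Lotteries on adjacent values of $p$ trace the graph of $B_{\varepsilon,r}$ over $[b_{n-j+1}(\varepsilon),b_1(\varepsilon)]$. By Step 3 with $s=\varepsilon$, every procedure is weakly dominated by a point of this graph. This is the second statement.

Suppose instead that $x$ votes are needed to block a conviction, and let $X$ indicate that at least $x$ low candidates are seated. Then (A.1) still holds, and (A.3) holds with $b_{n-j+x}$ and $b_x$. Equation (1) also holds, since the conviction probability is symmetric and strictly increasing in each $c_i$ on $(0,1)^j$. Steps 2 and 3 are otherwise unchanged. ∎

### A.3 Proof of Proposition 2

Let $V(j',d',p')$ be the value of *REP* with $j'$ open seats and $d',p'$ challenges left. Then $V(0,d',p')=1$ and
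$$V(j',d',p')=\mathbb E\max\Big\{V(j',d',p'-1),\ \min\big\{c\,V(j'-1,d',p'),\ V(j',d'-1,p')\big\}\Big\}, \tag{A.5}$$
with unavailable options omitted. Brams and Davis (1978) show that, in each state, $P$ challenges below a threshold $t_P$ and $D$ challenges above a threshold $t_D>t_P$. By Lemma 2, every equilibrium follows these thresholds almost surely.

**Bounds.** At most $j+d$ candidates escape a challenge by $P$. Given the past, each is drawn from $F$ conditioned to exceed a threshold, and so is extreme with probability at most $\varepsilon$. The number of extreme jurors is therefore stochastically at most $Bi(j+d,\varepsilon)$.

Similarly, at most $j+p$ candidates escape a challenge by $D$. Given the past, each belongs to the minority with probability at least $r$. Extend their minority indicators to $j+p$ terms with independent Bernoulli($r$) variables. The sum is stochastically at least $Bi(j+p,r)$. Exactly $p$ terms do not correspond to seated jurors, so a sum of at least $p+x$ implies at least $x$ minority jurors.

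To show that the bounds are sharp, we use populations with three atoms in which the relevant choices are strictly optimal. Each atom can then be replaced by a uniform distribution on a short interval. By (A.5) the values change continuously, so these choices remain optimal.

**Sharpness for $\alpha$.** Give probabilities $q$, $\varepsilon-q$ and $1-\varepsilon$ to the types $0$, $1-z$ and $1$, where $z=q^{p+1/2}$ and $q\to0$.

By challenging only zeros, $P$ secures $V(j',d',p')\ge1-jz-O(q^{p'+1})$. By never challenging, $D$ secures $V(j',d',p-1)\le1-q^p$ for $j'\ge1$, since the next $p$ candidates may all be zeros. As $z=o(q^p)$, a plaintiff holding all $p$ challenges strictly prefers not to challenge a nonzero type.

Put $w(j',d')=\mathbb E\min\{j',Bi(j'+d',\varepsilon)\}$. For $j',d'\ge1$,
$$w(j',d'-1)-w(j'-1,d')=\mathbb P[Bi(j'+d'-1,\varepsilon)\ge j']\in(0,1). \tag{A.6}$$
We show by induction on $j'+d'$ that $V(j',d',p)=1-z\,w(j',d')+o(z)$. In (A.5), a zero appears with probability $q$ and leads to the value $1-O(q^p)$. Its contribution to $1-V$ is thus $o(z)$. By the induction hypothesis and (A.6), $D$ strictly prefers to challenge type $1$ and to accept type $1-z$. The induction closes because
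$$w(j',d')=\varepsilon\big(1+w(j'-1,d')\big)+(1-\varepsilon)\,w(j',d'-1),\qquad w(j',0)=j'\varepsilon .$$

Unless a zero appears, the number of jurors of type $1-z$ is therefore the smaller of $j$ and their number among the first $j+d$ candidates. Letting $q\to0$ gives the formula for $\alpha_{REP}$.

**Sharpness for $\beta$.** Give probabilities $r$, $1-r-q$ and $q$ to the types $(1-z)/2$, $1/2$ and $1$, where now $z=q^{d+1/2}$. Put $\tilde V(j',d',p')=2^{j'}V(j',d',p')$.

By challenging only type $1$, $D$ secures $\tilde V(j',d',p')\le1+O(q^{d'+1})$. By never challenging, $P$ secures $\tilde V(j',d-1,p')\ge(1-z)^j(1+q^d)$ for $j'\ge1$. So a defendant holding all $d$ challenges strictly prefers to accept the two lower types.

The same induction gives $\tilde V(j',d,p')=1-z\,\tilde w(j',p')+o(z)$, where $\tilde w(j',p')=\mathbb E(Bi(j'+p',r)-p')^+$. The counterpart of (A.6), for $j',p'\ge1$, is
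$$\tilde w(j',p'-1)-\tilde w(j'-1,p')=\mathbb P[Bi(j'+p'-1,r)\ge p']\in(0,1).$$
Thus $P$ strictly prefers to challenge the lowest type and to accept the middle one. As $q\to0$, the number of minority jurors converges in distribution to $(Bi(j+p,r)-p)^+$.

**Comparisons.** Adding a trial strictly raises each of these binomial tails. Adding a trial while also raising the cutoff by one strictly lowers it. The comparisons with (1) and with $\mathbb P[Bi(j,u)\ge x]$ follow. ∎

### A.4 Proof of Proposition 3

Let $\varphi$ be smooth with compact support in $(0,1)$ and $\varphi(u)=1$. Put $\psi(c)=\varphi(F(c))/f(c)$. For small $t$, the map $c\mapsto c+t\psi(c)$ is an increasing bijection of $[0,1]$. Let $F_t$ be the image of $F$ under this map.

Relabeling types shows that $v(F_t)$ is the value of the game at $F$ with payoff $\prod_{i\in J}(c_i+t\psi(c_i))$. Lemma 1(b), applied to $M_m$ for fixed $m$, gives
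$$\liminf_{t\downarrow0}\frac{v(F_t)-v(F)}t\ \ge\ \inf_{\text{equilibria}}\mathbb E\sum_{i\in J}\psi(c_i)\prod_{l\in J\setminus\{i\}}c_l .$$
By (ii), the right side tends to $j(c^*)^{j-1}/f(c^*)$ as $m\to\infty$.

On the other hand, the change-of-variables formula gives $dF_t/dF=1+t\xi+o(t)$ uniformly, with
$$\xi=-(\psi f)'/f=-\varphi'\circ F .$$
By Lemma 3 and (i), the same lower limit is at most $\big(m\sup\operatorname{Var}\Pi\cdot\int_0^1\varphi'^2\big)^{1/2}$. Hence
$$\liminf_{m\to\infty} m\sup\operatorname{Var}\Pi\ \ge\ \frac{j^2(c^*)^{2j-2}}{f(c^*)^2\int_0^1\varphi'^2}.$$
Let $\varphi$ approximate the piecewise linear function with values $0,1,0$ at $0,u,1$. Then $\int\varphi'^2$ approaches $1/(u(1-u))$, which proves the bound.

Under *STR*, the central limit theorem for order statistics shows that $\sqrt m\,(U_{(p+1)}-p/m)$ is asymptotically normal with variance $u(1-u)$. The other seated quantiles differ from $U_{(p+1)}$ by $O(1/m)$ in mean. The delta method gives the stated asymptotic variance for $\Pi$. The variances themselves converge, by the tail bound in Lemma 4 and because $F^{-1}$ is bounded and continuously differentiable near $u$. ∎

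### A.5 Proof of Proposition 4

**The procedure for one seat.** Let the target be $[a,b]$, and write $\Delta=\Delta(a,b)$. After $k$ appeals, the current interval $I\subseteq[\theta(a),\theta(b)]$ has length $\ell_k=\Delta\,10^{-k}$. The hearing questions
$$m_k=\lceil50/\ell_k^2\rceil\quad(k<K),\qquad m_K=\lceil16K^2/\ell_K^2\rceil$$
fresh candidates. Define $w$ so that $\theta(w)$ is the midpoint of $I$. First $P$ strikes $\lceil m_kw\rceil-1$ candidates, and then $D$ strikes $m_k-\lceil m_kw\rceil$. Write $I^-$ and $I^+$ for the lowest and highest tenths of $I$.

Let $\mu>0$ be the minimum of $\sin2y$ on $[\theta(a),\theta(b)]$. Choose $K\ge1$ so large that
$$\zeta:=2e^{-K^2}\le\min\{\eta/j,\ \mu\ell_K/(4L)\}.$$
None of these choices depends on $F$.

Let $h(y)=F^{-1}(\sin^2y)$, where $F^{-1}$ is the quantile function. Almost surely $c_i=h(\theta(U_i))$. The function $h$ is strictly increasing, and the density bound gives
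$$h(y')-h(y)\ge\mu(y'-y)/L\qquad\text{for }\theta(a)\le y\le y'\le\theta(b). \tag{A.7}$$
Let $Y$ be the $\theta$-value of the $\lceil m_kw\rceil$-th smallest quantile in the hearing. Let $W(I)$ be the backward-induction value at the start of the hearing.

**Values lie in their targets.** We claim that
$$h(\min I)\le W(I)\le h(\max I). \tag{A.8}$$
At a final hearing, $W(I)=\mathbb Eh(Y)$. By Lemma 4, $Y$ lies in the middle half of $I$ with probability at least $1-\zeta$. Since $0\le h\le1$,
$$h(\min I+\ell_K/4)-\zeta\le W(I)\le h(\max I-\ell_K/4)+\zeta .$$
Now (A.7) and the choice of $K$ give (A.8).

At an earlier hearing, the induction hypothesis gives $W(I^-)<W(I^+)$. The value of a nominee of type $c$ is
$$\chi(c)=\max\{W(I^-),\min\{c,W(I^+)\}\}.$$
Since $\chi$ is nondecreasing, the value of the strike phase is $\chi(h(Y))$. Thus $W(I)$ lies between $W(I^-)$ and $W(I^+)$, and (A.8) follows.

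**Accuracy.** Apply Lemma 2. A nominee seated before the final hearing must have a type in $[W(I^-),W(I^+)]$, since otherwise one party would strictly prefer to appeal. By (A.8), her quantile lies in $[a,b]$. At a final hearing the seated juror has type $h(Y)$, and misses $[a,b]$ with probability at most $\zeta\le\eta/j$.

**Cost.** Suppose $k<K$ and $Y$ lies strictly between $I^-$ and $I^+$. By (A.8), $W(I^-)<h(Y)<W(I^+)$. Equilibrium moves preserve the value $\chi(h(Y))=h(Y)$. So the nominee has type $h(Y)$, and nobody appeals.

By Lemma 4 with $y=0.4\,\ell_k$, the conditional probability of an appeal is therefore at most $q=2e^{-8}<0.00068$. Hence
$$\mathbb EN\le\sum_{k=0}^Kq^km_k\le\frac1{\Delta^2}\Big(\frac{50}{1-100q}+16K^2(100q)^K\Big)+\frac1{1-q}.$$
The two terms in parentheses are at most $54$ and $2$. The last term is at most $3/\Delta^2$, because $\Delta\le\pi/2$. So $\mathbb EN\le60/\Delta^2$.

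**Several seats.** Fill the seats in order, with fresh candidates for each. Throughout the game for one seat, the backward-induction value is the one-seat value multiplied by the types already seated and the values of the later seats. This factor is almost surely positive, so it does not affect which moves are optimal. Summing the error probabilities and expected sizes over the seats completes the proof. ∎

### A.6 Proof of Proposition 5

Take $\lambda=1/L$ in Section A.2, so that every $F_{u,\lambda}$ has density at most $L$, and write $g=g_\lambda$. This function takes values in $(0,1)$. It is Lipschitz, because changing $u$ by $t$ changes the law of a panel of size $n$ by at most $n|t|$ in total variation.

The family $F_{u+t,\lambda}$ satisfies the hypothesis of Lemma 3, with $\xi=1/u$ on low types and $\xi=-1/(1-u)$ on the others. Then $\int\xi^2dF_{u,\lambda}=1/(u(1-u))$. Since $\Pi\in[0,1]$ has mean $1-g(u)$, its variance is at most $g(u)(1-g(u))$. For almost every $u$, therefore,
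$$\frac{|g'(u)|}{\sqrt{g(u)(1-g(u))}}\le\frac{\sqrt m}{\sqrt{u(1-u)}}.$$
As $\theta'(u)=1/(2\sqrt{u(1-u)})$, integration yields
$$\theta(g(r))-\theta(g(\varepsilon))\le\sqrt m\,\Delta(\varepsilon,r).$$
By (A.1), $g(\varepsilon)\le\alpha+j/L$ and $g(r)\ge\beta-j/L$. ∎

### A.7 Proof of Proposition 6

Fix an equilibrium for the uniform population. Since all types are observed before any move, it prescribes an equilibrium of the remaining finite game for almost every panel. It is therefore an equilibrium for every population with a density.

**Reduction to ranks.** Divide $[0,1]$ into many equal intervals. For a set $A$ of $n$ intervals, let $\nu_A$ be the distribution of the set of seated ranks, given that the panel has one member in each interval of $A$.

Fix an integer $R\ge n$. Partition the distributions on sets of ranks into finitely many classes of total-variation diameter at most $1/R$, and color $A$ by the class of $\nu_A$. By Ramsey's theorem, if there are enough intervals, some $R$ of them have all their $n$-subsets of one color. Pick $\nu^R$ in that class, and let the population be uniform on these $R$ intervals.

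Except with probability $O(n^2/R)$, the candidates fall in distinct intervals and avoid those containing the quantiles $\varepsilon$ and $r$. The numbers of extreme and minority candidates are then functions of $A$. So, up to $O(n^2/R)$ in total variation, the seated ranks have distribution $\nu^R$ and are independent of these numbers.

Let $R\to\infty$ along a subsequence on which $\nu^R$ converges. Let $k_1<\dots<k_j$ be ranks drawn from the limit. Then
$$\alpha_M(x;\varepsilon)\ge\mathbb E\,b_{k_x}(\varepsilon),\qquad\beta_M(x;r)\le\mathbb E\,b_{k_x}(r).$$
The guarantees on expected numbers are bounded in the same way by the sums over $x$.

**A given $x$.** Since $0\le k_x-x\le n-j$, the Struck lottery with $p=k_x-x$ is well defined. By (1), it attains both bounds.

**Expected numbers.** For $\omega>0$, the sequence $k\mapsto b_k(r)-\omega b_k(\varepsilon)$ has increments
$$\omega\,\mathbb P[Bi(n,\varepsilon)=k]-\mathbb P[Bi(n,r)=k].$$
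These change sign at most once, from positive to negative. The sum of the sequence over $j$ ranks is therefore maximized by consecutive ranks, that is, by some *STR*. This holds for all positive weights on the two objectives and, by continuity, for all nonnegative weights. The separating hyperplane theorem now shows that every lottery over sets of ranks is weakly dominated by a Struck lottery. ∎

### A.8 Proof of Proposition 7

Condition on $U_{(p)}=t$, with $t=0$ if $p=0$. The $j+d$ higher quantiles, taken in random order, are independent and uniform on $(t,1)$. Each belongs to the majority with probability at most
$$y(t)=\min\{1,(1-r)/(1-t)\}.$$
The jury consists of the lowest $j$ of them. Since $\rho$ is nonincreasing, the product of $1-\rho(U_i)$ over the lowest $j$ is at most the product over the first $j$. So no minority juror is seated with conditional probability at most $y(t)^j$.

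Finally, $\mathbb E\,y(U_{(p)})^{j+d}=\mathbb P(U_{(p+1)}>r)=1-b_{p+1}(r)$. Jensen's inequality gives the result. ∎
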